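# The convergence exponent $1-\frac1{4d}$ of Gauss–Seidel splitting algorithms via mixed-order dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linearly constrained convex problems that have any number of nonsmooth blocks and possess a saddle point. We study the Gauss–Seidel discretization of a dynamical system of primal order $d+1$ and dual order one. For $d=1$ this is the direct multi-block extension of the two-block splitting algorithm of Li, Zhao and Sun. With explicit parameters, which use a norm bound on the coupling operator, the iterates converge weakly to a solution. Their objective residual and feasibility violation are $\mathcal O(k^{-1+1/(4d)})$. For three or more blocks, no admissible choice of monotone, problem-independent parameters without a Tikhonov term gives a larger exponent. In this class, a third block therefore lowers the exponent of the second-order system from $1$ to exactly $3/4$. Taking $d=\lceil\log N\rceil$ gives the error $\mathcal O(\sqrt{\log N}/N)$ at a prescribed iteration $N$. With a Tikhonov term, the whole sequence converges strongly to the minimal norm solution, and the two residuals decay with any chosen exponent below $1-1/(4d)$.

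## 1. Introduction

Let $\mathcal X_1,\dots,\mathcal X_m,\mathcal Z$ be real Hilbert spaces and let $\mathcal X=\prod_i\mathcal X_i$. We are concerned with the problem
$$
\min_{x\in\mathcal X}\ \Phi(x):=\sum_{i=1}^m f_i(x^i)\qquad\text{s.t.}\qquad Ax:=\sum_{i=1}^mA_ix^i=b. \tag{1.1}
$$
Each $f_i$ is proper, convex and lower semicontinuous, and each $A_i:\mathcal X_i\to\mathcal Z$ is bounded and linear. The Lagrangian and the augmented Lagrangian are
$$
\mathcal L(x,\lambda)=\Phi(x)+\langle\lambda,Ax-b\rangle,\qquad \mathcal L_\rho(x,\lambda)=\mathcal L(x,\lambda)+\tfrac\rho2\|Ax-b\|^2 .
$$
Throughout, the set $\Omega$ of saddle points of $\mathcal L$ is assumed to be nonempty. We write $\mathbb S$ for the solution set and $\Phi^*$ for the optimal value. The order of the blocks enters through the coupling operator
$$
U:\mathcal X\to\mathcal X,\qquad (Ux)^i=A_i^*\sum_{j>i}A_jx^j .
$$

### 1.1. Literature review

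Time-scaled systems with a second-order primal equation and a first-order dual equation were studied by He, Hu and Fang [2]. Sun, Zheng and Teo [3] treated two blocks with Tikhonov regularization. Luo and Zhang [4] discretized a related system and obtained two-block algorithms with the nonergodic rate $\mathcal O(1/k)$. The accelerated ADMM of Li and Lin [5] has the same rate.

Our starting point is the work of Li, Zhao and Sun [1]. Their splitting algorithm updates two blocks in turn, and the first block sees the old value of the second. For a step size $\alpha_k$ and a time scale $\beta_k$, it has the rate $\mathcal O(1/\beta_k)$, and $\beta_k=k$ is allowed. Their theorem on convergence of the whole sequence to the minimal norm solution assumes that the iterates eventually stay on one side of a sphere. Li and Xiao [6] removed such a condition for a continuous system with a smooth objective in finite dimensions. The conclusion of [1] asks how a dynamical system should be discretized when there are more than two blocks.

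The obstacle is that the direct Gauss–Seidel extension of ADMM can diverge for three blocks [7], even with a small fixed dual step [8]. It converges under strong convexity with a restricted penalty [9, 10], and under an error bound with a problem-dependent dual step [11]. For general convex problems, $\mathcal O(1/k)$ estimates are known after a change in the way the blocks interact. Examples are back substitution [12], Jacobi updates [13] and mixed Jacobi and Gauss–Seidel updates [14].

We keep the interaction used in [1] and determine how fast it can be. Our rates do not improve on those of the differently structured methods in [12–14].

### 1.2. Main contributions

For an integer $d\ge1$ and a constant $\kappa\ge0$, consider the system
$$
\begin{cases}
\dot z+\kappa\sum_{l=1}^d\dot w_l+\beta(t)\big(\partial\Phi(x)+A^*\lambda+\epsilon(t)x\big)\ni0,\\
\dot w_l=a_l(t)(z-w_l)\quad(1\le l\le d),\qquad x=w_d,\quad a_d\equiv1,\\
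\dot\lambda=\beta(t)(Az-b).
\end{cases}\tag{1.2}
$$
Its primal part consists of $d+1$ first-order equations. For $d=1$ we have $z=x+\dot x$, and (1.2) is the convex case of the system in [1], with damping $1+\kappa$. Put
$$
p=1-\frac1{4d}.
$$
We prove the following for the Gauss–Seidel discretization of (1.2).

1. For $\kappa>0$ and explicit parameters depending on a bound for $\|U\|$, the last iterate has the rate $\mathcal O(k^{-p})$ and converges weakly to a solution. The exponent does not depend on $m$. Strong convexity, error bounds and bounded domains are not needed (Theorem 1 and Corollary 1).
2. For $m\ge3$ the exponent $p$ cannot be increased. This covers all problem-independent parameters that satisfy the monotonicity and growth conditions of Assumption 1, with $\epsilon_k=0$ (Theorem 3).
3. For a prescribed $N$, the choice $d=\lceil\log N\rceil$ gives the error $\mathcal O(\sqrt{\log N}/N)$ at iteration $N$ (Corollary 2).
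4. With the parameters of item 1 and $\epsilon_k=k^{-q}$, $0<q<p$, the whole sequence converges strongly to the minimal norm solution. The objective residual and the feasibility violation are $o(k^{-q})$ (Theorem 2).

The basic energy $\mathcal E_k$ below extends the one in [1]. The new ingredients are a correction of this energy across $d$ time scales and the matching instability construction. Using several relaxation times to damp a wide band of frequencies is a classical idea in viscoelasticity [17]. For weak convergence we subtract the energies of two solutions, as in [15, 16].

### 1.3. Outlines

Section 2 derives the algorithm. Section 3 proves the rates, and Section 4 proves strong convergence. Section 5 establishes the lower bound.

## 2. Splitting algorithms via the dynamical system

Write $\Delta u_k=u_{k+1}-u_k$ and $r_k=Ax_k-b$. We discretize (1.2) with step size $\alpha_k$, and let $\alpha_{l,k}$ stand for the step size times $a_l$. Thus $\alpha_{d,k}=\alpha_k$. Set
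$$
s_k=\alpha_{d,k}\beta_k .
$$
Block $i$ uses the semi-implicit multiplier
$$
\lambda_k+s_k\Big(\sum_{j\le i}A_jz^j_{k+1}+\sum_{j>i}A_jz^j_k-b\Big). \tag{2.1}
$$
This gives the scheme
$$
\begin{cases}
\Delta z_k+\kappa\sum_{l=1}^d\Delta w_{l,k}\in-s_k\big(\partial\Phi(x_{k+1})+A^*\lambda_{k+1}+\epsilon_kx_{k+1}\big)+s_k^2U\Delta z_k,\\
\Delta w_{l,k}=\alpha_{l,k}(z_{k+1}-w_{l,k+1}),\qquad x_k=w_{d,k},\\
\Delta\lambda_k=s_k(Az_{k+1}-b),
\end{cases}\tag{2.2}
$$
where $\epsilon_k\ge0$. It is implemented by one sweep over the blocks.

**Algorithm 1 (Multi-block primal-dual splitting algorithm).**

*Initialize:* Choose $x_1\in\operatorname{dom}\Phi$ and $\lambda_1\in\mathcal Z$. Set $z_1=w_{1,1}=\dots=w_{d,1}=x_1$. For $k=1,2,\dots$ perform the following steps.

*Step 1.* With $\tau_l=\alpha_{l,k}/(1+\alpha_{l,k})$ and $\eta=1+\kappa\sum_l\tau_l$, set
$$
\tilde\lambda_k=\lambda_k-\beta_kr_k,\qquad \hat x_k=x_k+\tau_d(z_k-x_k),\qquad
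\tilde x_k=x_k+\tau_d\Big(\frac{z_k+\kappa\sum_l\tau_lw_{l,k}}{\eta}-x_k\Big).
$$

*Step 2.* For $i=1,\dots,m$, let $x^i_{k+1}$ minimize over $\xi\in\mathcal X_i$ the function
$$
\mathcal L_{\beta_k+s_k}\big(x^1_{k+1},\dots,x^{i-1}_{k+1},\xi,\hat x^{i+1}_k,\dots,\hat x^m_k,\tilde\lambda_k\big)+\frac{\eta}{2\tau_ds_k}\|\xi-\tilde x^i_k\|^2+\frac{\epsilon_k}2\|\xi\|^2 .
$$

*Step 3.* Set
$$
z_{k+1}=x_k+\frac{\Delta x_k}{\tau_d},\qquad w_{l,k+1}=w_{l,k}+\tau_l(z_{k+1}-w_{l,k}),\qquad \lambda_{k+1}=\lambda_k+s_k(Az_{k+1}-b).
$$

**Proposition 1.** *Algorithm 1 is well defined and generates the unique solution of (2.2) with the given initial values.*

**Proof.** Step 3 is equivalent to the last two lines of (2.2). Given these lines, the left side of the first line equals $\eta(x_{k+1}-\tilde x_k)/\tau_d$. Since $s_k/\tau_d=\beta_k+s_k$, the multiplier (2.1) equals
$$
\tilde\lambda_k+(\beta_k+s_k)\Big(\sum_{j\le i}A_jx^j_{k+1}+\sum_{j>i}A_j\hat x^j_k-b\Big).
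$$
Hence block $i$ of the first line is the optimality condition of the $i$th subproblem, which is strongly convex. ∎

We use two assumptions on the parameters, with the convention $\alpha_{0,k}=1$.

**Assumption 1.** The sequences $\alpha_{l,k}$ and $s_k$ are positive and nonincreasing in $k$. Moreover,
$$
1\ge\alpha_{1,k}\ge\dots\ge\alpha_{d,k},\qquad \beta_k\le\beta_{k+1}\le\beta_k+s_k,\qquad\beta_k\to+\infty .
$$

**Assumption 2.** We have $\kappa>0$. With $\kappa_0=\min\{\kappa,\frac12\}$ and $\Gamma=\|U\|/\kappa_0$,
$$
18\,\Gamma s_k^2\le\sqrt{\alpha_{l,k}/\alpha_{l-1,k}}\quad(1\le l\le d,\ k\ge1),\qquad\sum_k\alpha_{d,k}s_k^4<+\infty .
$$

**Remark 1.** For $m=2$ and $d=1$, Algorithm 1 is Algorithm 2 of [1] with $\mu_f=\mu_g=0$, $\delta=1$ and $\gamma=1+\kappa$. Other values of $\delta$ reduce to this one by rescaling. Assumption 1 is then the parameter assumption of [1], together with $\alpha_k\le1$. For $d=1$, the first condition of Assumption 2 is the step size restriction $(18\Gamma)^2\alpha_k^3\beta_k^4\le1$.

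## 3. Fast convergence properties

Fix $(x^*,\lambda^*)\in\Omega$ and put $w_{0,k}=z_k$. Define
$$
G_k=\mathcal L(x_k,\lambda^*)-\Phi^*\ge0,\qquad Q_k=\tfrac12\|z_k-x^*\|^2+\tfrac\kappa2\sum_{l=1}^d\|w_{l,k}-x^*\|^2,
$$
$$
\mathcal E_k=\beta_kG_k+Q_k+\tfrac12\|\lambda_k-\lambda^*\|^2 .
$$
The corrected energy is
$$
\tilde{\mathcal E}_k=\mathcal E_k-s_k^2B_k,\qquad B_k=\sum_{l=1}^d\langle U(w_{l-1,k}-w_{l,k}),\,w_{l,k}-x^*\rangle .
$$
We also set
$$
D_k=\tfrac12\|\Delta z_k\|^2+\kappa\sum_{l=1}^d\alpha_{l,k}\|z_{k+1}-w_{l,k+1}\|^2,\qquad n_k=\tfrac12\big(\|x_k\|^2-\|x^*\|^2\big).
$$

**Lemma 1.** *Under Assumptions 1 and 2, we have $|\tilde{\mathcal E}_k-\mathcal E_k|\le\frac29\mathcal E_k$ and*
$$
\Delta\tilde{\mathcal E}_k+\tfrac14D_k+\epsilon_k\big((\beta_k+s_k)n_{k+1}-\beta_kn_k\big)\le\psi_k\tilde{\mathcal E}_{k+1}. \tag{3.1}
$$
*Here*
$$
\psi_k=\tfrac97\big(4\Gamma(s_k^2-s_{k+1}^2)+2\kappa_0\Gamma^2\alpha_{d,k}s_k^4\big)
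$$
*is summable, and $0\le\psi_k\le\frac13$.*

**Proof.** We omit the index $k$ and write $u^+$ for $u_{k+1}$. Since $Q\ge\frac{\kappa_0}2\sum_{l=0}^d\|w_l-x^*\|^2$, we have
$$
|B|\le2\|U\|\sum_{l=0}^d\|w_l-x^*\|^2\le4\Gamma Q. \tag{3.2}
$$
Assumption 2 gives $\Gamma s^2\le1/18$. This proves the first claim and, with the summability in Assumption 2, the claims about $\psi_k$.

Let $\Psi=\mathcal L(\cdot,\lambda^*)+\frac\epsilon2\|\cdot\|^2$. By (2.2), there is $\xi\in\partial\Psi(x^+)$ such that
$$
\Delta z+\kappa\sum_{l=1}^d\Delta w_l+s\xi+sA^*(\lambda^+-\lambda^*)=s^2U\Delta z .
$$
Take the inner product with $z^+-x^*$. Because $s(z^+-x^*)=s(x^+-x^*)+\beta\Delta x$, convexity gives
$$
s\langle\xi,z^+-x^*\rangle\ge(\beta+s)\big(\Psi(x^+)-\Psi(x^*)\big)-\beta\big(\Psi(x)-\Psi(x^*)\big).
$$
With $g_l=z^+-w_l^+$, the other terms satisfy
$$
\begin{aligned}
\langle\Delta z,z^+-x^*\rangle&=\tfrac12\Delta\|z-x^*\|^2+\tfrac12\|\Delta z\|^2,\\
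\langle\Delta w_l,z^+-x^*\rangle&\ge\tfrac12\Delta\|w_l-x^*\|^2+\alpha_l\|g_l\|^2,\\
s\langle A^*(\lambda^+-\lambda^*),z^+-x^*\rangle&=\langle\lambda^+-\lambda^*,\Delta\lambda\rangle\ge\tfrac12\Delta\|\lambda-\lambda^*\|^2 .
\end{aligned}
$$
Using $\beta^+\le\beta+s$, we obtain
$$
\Delta\mathcal E+D+\epsilon\big((\beta+s)n^+-\beta n\big)\le s^2\langle U\Delta z,z^+-x^*\rangle. \tag{3.3}
$$

We now transfer the right side from $z=w_0$ to the slowest variable $x=w_d$, one level at a time. With $h_l=w_{l-1}-w_l$, the discrete product rule gives
$$
\langle U\Delta w_{l-1},w_{l-1}^+-x^*\rangle-\langle U\Delta w_l,w_l^+-x^*\rangle=\Delta\langle Uh_l,w_l-x^*\rangle+T_l,
$$
where $T_l=\langle U\Delta w_{l-1},h_l^+\rangle-\langle Uh_l,\Delta w_l\rangle$. Summing over $l$ yields
$$
\langle U\Delta z,z^+-x^*\rangle=\Delta B+\sum_{l=1}^dT_l+\langle U\Delta x,x^+-x^*\rangle. \tag{3.4}
$$

Put $\delta_0=\|\Delta z\|$ and $\delta_l=\sqrt{\alpha_l}\,\|g_l\|$ for $l\ge1$. Then $\|\Delta w_l\|=\sqrt{\alpha_l}\,\delta_l$ and $D\ge\kappa_0\sum_{l=0}^d\delta_l^2$. From $h_l^+=g_l-g_{l-1}$, $g_0=0$ and $h_l=h_l^+-\Delta h_l$, we get
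$$
\|h_l^+\|\le\frac{\delta_{l-1}+\delta_l}{\sqrt{\alpha_l}},\qquad\|h_l\|\le\frac{2(\delta_{l-1}+\delta_l)}{\sqrt{\alpha_l}}.
$$
Therefore $T_l\le4\|U\|\sqrt{\alpha_{l-1}/\alpha_l}\,(\delta_{l-1}^2+\delta_l^2)$, and Assumption 2 gives
$$
s^2\sum_lT_l\le\tfrac8{18}D .
$$
For the last term of (3.4), write $x^+=z^+-g_d$. Young's inequality gives
$$
s^2\langle U\Delta x,x^+-x^*\rangle\le\kappa_0\Gamma s^2\big(\delta_d^2+\sqrt{\alpha_d}\,\delta_d\|z^+-x^*\|\big)\le\tfrac1{18}D+\tfrac14D+2\kappa_0\Gamma^2\alpha_ds^4Q^+ .
$$
Finally, (3.2) gives $s^2\Delta B\le\Delta(s^2B)+4\Gamma\big(s^2-(s^+)^2\big)Q^+$. Insert these three bounds into (3.3) and (3.4), and use $Q^+\le\frac97\tilde{\mathcal E}^+$. This proves (3.1). ∎

To pass from the energy to the residuals, note that $\Delta\lambda_k=(\beta_k+s_k)r_{k+1}-\beta_kr_k$. Hence
$$
\tilde\lambda_{k+1}=\lambda_{k+1}+\frac{\beta_{k+1}}{\beta_k+s_k}(\tilde\lambda_k-\lambda_{k+1}),
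$$
which is a convex combination of $\lambda_{k+1}$ and $\tilde\lambda_k$. Since $\beta_kr_k=\lambda_k-\tilde\lambda_k$, induction gives the first of the estimates
$$
\beta_k\|r_k\|\le\beta_1\|r_1\|+2\max_{j\le k}\|\lambda_j-\lambda^*\|,\qquad|\Phi(x_k)-\Phi^*|\le G_k+\|\lambda^*\|\|r_k\|. \tag{3.5}
$$
The second follows from the definition of $G_k$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\epsilon_k=0$. Then Algorithm 1 satisfies*
$$
G_k=\mathcal O(1/\beta_k),\qquad|\Phi(x_k)-\Phi^*|=\mathcal O(1/\beta_k),\qquad\|Ax_k-b\|=\mathcal O(1/\beta_k).
$$
*The multipliers are bounded, and $x_k$ converges weakly to a point of $\mathbb S$.*

**Proof.** Lemma 1 gives $(1-\psi_k)\tilde{\mathcal E}_{k+1}+\frac14D_k\le\tilde{\mathcal E}_k$. Hence $\tilde{\mathcal E}_k$ converges, $\mathcal E_k$ is bounded and $\sum_kD_k<\infty$. The rates follow from (3.5). All iterates are bounded, and weak lower semicontinuity shows that every weak cluster point of $(x_k)$ lies in $\mathbb S$.

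Since $\beta_{k+1}\le(1+\alpha_{d,k})\beta_k$ and $\beta_k\to\infty$, we have $\sum_k\alpha_{d,k}=\infty$. Assumption 2 then forces $s_k\to0$.

Let $x',x''$ be weak cluster points and put $e=x''-x'$. Both points form saddle points with $\lambda^*$. The difference of their corrected energies is
$$
\Big\langle z_k+\kappa\sum_{l=1}^dw_{l,k},\,e\Big\rangle+\text{const}+o(1),
$$
and it converges. Since $\sum_kD_k<\infty$ and $\alpha_{d,k}\le\alpha_{l,k}$, there is a number $c$ such that
$$
\langle z_{k+1},e\rangle=c+o(1)+t_k,\qquad\sum_k\alpha_{d,k}t_k^2<\infty .
$$
Put $u_k=\langle x_k,e\rangle-c$. The recursion for $x_k$ and convexity of the square give
$$
(1+\alpha_{d,k})u_{k+1}^2\le u_k^2+\alpha_{d,k}\big(o(1)+2t_k^2\big).
$$
As $\sum_k\alpha_{d,k}=\infty$, this implies $u_k\to0$. Thus $\langle x',e\rangle=\langle x'',e\rangle$, and so $x'=x''$. ∎

**Corollary 1.** *Let $\kappa>0$, and let $s>0$ satisfy $18s^2\|U\|\le\kappa_0$. The parameters*
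$$
\alpha_{l,k}=k^{-l/d},\qquad\beta_k=sk^p \tag{3.6}
$$
*satisfy Assumptions 1 and 2. For $\epsilon_k=0$, the three rates of Theorem 1 are $\mathcal O(k^{-1+1/(4d)})$.*

**Proof.** We have $s_k=sk^{-1/(4d)}$ and $\beta_{k+1}-\beta_k\le ps_k$. Also $\alpha_{l,k}/\alpha_{l-1,k}=k^{-1/d}$ and $\alpha_{d,k}s_k^4=s^4k^{-1-1/d}$. ∎

**Corollary 2.** *Let $K>0$ satisfy $K\ge\|U\|$, and let $N\ge3$. Use (3.6) with $d=\lceil\log N\rceil$, $\kappa=1/d$, $s=(18dK)^{-1/2}$ and $\epsilon_k=0$. Then*
$$
|\Phi(x_N)-\Phi^*|+\|Ax_N-b\|\le C\,\frac{\sqrt{\log N}}N,
$$
*where $C$ does not depend on $N$.*

**Proof.** Here $d\ge2$ and $\kappa_0=1/d$. Since $\sum_kk^{-1-1/d}\le1+d$, we have $\sum_k\psi_k\le\frac97\big(\frac29+\frac3{324}\big)<\frac13$. As $B_1=0$, Lemma 1 gives $\mathcal E_k\le\frac97\cdot\frac32\,\mathcal E_1$. The initial energy
$$
\mathcal E_1=sG_1+\|x_1-x^*\|^2+\tfrac12\|\lambda_1-\lambda^*\|^2
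$$
is bounded independently of $N$. Now apply (3.5) with $\beta_N\ge e^{-1/4}sN$. ∎

## 4. Strong convergence to the minimal norm solution

Let $\bar x$ be the element of minimal norm in $\mathbb S$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $\epsilon_k$ be nonincreasing with limit $0$. Assume that $M_k:=\beta_k\epsilon_k$ is nondecreasing and unbounded, and that $\sum_{j<k}s_j\epsilon_j=\mathcal O(M_k)$. Then*
$$
\|x_k-\bar x\|\to0,\qquad|\Phi(x_k)-\Phi^*|=o(\epsilon_k),\qquad\|Ax_k-b\|=o\big(\sqrt{\epsilon_k/\beta_k}\big).
$$
*The hypotheses hold for the parameters of Corollary 1 with $\epsilon_k=k^{-q}$, $0<q<p$.*

**Proof.** Apply Lemma 1 with $x^*=\bar x$. The Tikhonov term in (3.1) equals $\Delta(M_kn_k)+t_kn_{k+1}$, where
$$
t_k=\epsilon_k(\beta_k+s_k)-M_{k+1}\in[0,s_k\epsilon_k].
$$
With $n_k^-=\max\{-n_k,0\}$, summation gives
$$
\tilde{\mathcal E}_k+M_kn_k\le C+\sum_{j<k}s_j\epsilon_jn_{j+1}^-+\sum_{j<k}\psi_j\tilde{\mathcal E}_{j+1}. \tag{4.1}
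$$
Since $n_k^-\le\frac12\|\bar x\|^2$, the discrete Gronwall inequality yields $\tilde{\mathcal E}_k=\mathcal O(M_k)$. By Kronecker's lemma, the last sum in (4.1) is then $o(M_k)$. In particular, $n_k$ is bounded above, so $(x_k)$ is bounded.

By (3.5), $r_k\to0$ and $\Phi(x_k)\to\Phi^*$. Every weak cluster point therefore lies in $\mathbb S$. The minimality of $\|\bar x\|$ gives $n_k^-\to0$, so the first sum in (4.1) is also $o(M_k)$. Thus
$$
\tilde{\mathcal E}_k/M_k+n_k\le o(1).
$$
It follows that $n_k\to0$ and $\tilde{\mathcal E}_k=o(M_k)$.

Every weak cluster point is now a solution of norm at most $\|\bar x\|$, and hence equals $\bar x$. Weak convergence together with $\|x_k\|\to\|\bar x\|$ gives strong convergence. The rates follow from $\mathcal E_k=o(M_k)$, (3.5) and $M_k\to\infty$. For the last claim, note that $\sum_{j<k}j^{p-1-q}=\mathcal O(k^{p-q})$. ∎

## 5. Sharpness of the exponent

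In this section $\epsilon_k=0$. We fix $d$, $\kappa\ge0$ and any sequences that satisfy Assumption 1. Assumption 2 is not imposed.

Let $R_N$ be the supremum of $\|Ax_N-b\|$ over all finite-dimensional three-block problems with $\|A\|\le1$, and all initial points such that
$$
\|x_1-x^*\|^2+\|\lambda_1-\lambda^*\|^2+G_1\le1 \tag{5.1}
$$
for some saddle point. For (3.6) with $\kappa>0$ and $s^2=\kappa_0/36$, Section 3 gives $R_N=\mathcal O(N^{-p})$, because $\|U\|\le2$ in this class.

The lower bound combines two effects. Small parameters leave a slow mode unresolved (Lemma 2). Large parameters make another mode unstable (Lemmas 3 and 4). Unless stated otherwise, the positive constants $c,C$ depend only on the fixed parameters.

**Lemma 2.** *For $N\ge2$, we have $R_N\ge c\,\Sigma_N^{-1/2}$, where $\Sigma_N=\sum_{k<N}s_k\beta_k$.*

**Proof.** Take scalar blocks with $f_i=0$, $b=0$, $A_1=\sigma$ and $A_2=A_3=0$. Start the last two blocks at zero and ignore them. We have $U=0$ and may take $(x^*,\lambda^*)=(0,0)$. Suppose that $x_1^2+\lambda_1^2=1$.

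With the notation of Lemma 1, put
$$
F=-s\sigma\lambda^+,\qquad\hat D=D+\tfrac\kappa2\sum_{l=1}^d(\Delta w_l)^2 .
$$
Then $\Delta Q=Fz^+-\hat D$ and $\Delta\mathcal E=-\hat D-\frac12(\Delta\lambda)^2$. So $\mathcal E$ is nonincreasing, and $|F|+|\Delta\lambda|\le Cs\sigma$.

Let $\mu=1+\kappa d$ and define
$$
\bar z=\frac{z+\kappa\sum_{l=1}^dw_l}\mu,\qquad V=Q-\frac\mu2\bar z^2=\frac12(z-\bar z)^2+\frac\kappa2\sum_{l=1}^d(w_l-\bar z)^2 .
$$
We have $\mu\Delta\bar z=F$ and $z^+-\bar z^+=\frac\kappa\mu\sum_lg_l$. Young's inequality gives
$$
\Delta V+\hat D=F(z^+-\bar z^+)+\frac{F^2}{2\mu}\le\frac{\hat D}2+\frac{CF^2}{\alpha_d}.
$$
Since $V_1=0$ and $s^2/\alpha_d=s\beta$, summation yields
$$
V_N+(\mathcal E_1-\mathcal E_N)\le C\sigma^2\Sigma_N .
$$
We also have $(x_N-\bar z_N)^2\le C\sigma^2\Sigma_N$. For $\kappa>0$ this follows from the bound on $V_N$. For $\kappa=0$ we have $\bar z=z$, and it follows from $\Delta[(z-x)^2]\le2Fg_d-2\alpha_dg_d^2\le F^2/(2\alpha_d)$.

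Choose $\sigma=c\,\Sigma_N^{-1/2}\le1$ with $c$ small. Since $\mathcal E_1\ge\frac12$, we get $\mu\bar z_N^2+\lambda_N^2\ge\frac12$ for every unit vector $(x_1,\lambda_1)$. By linearity, some unit vector gives $\lambda_N=0$. For this vector and small $c$, we have $|x_N|\ge\frac12(2\mu)^{-1/2}$. Finally, $R_N\ge\sigma|x_N|$. ∎

A *window* is a set $I=\{k_1,\dots,k_1+L-1\}$ on which each of the sequences $s_k$, $\beta_k$ and $\alpha_{l,k}$ varies by a factor of at most $2$. We write $s,\beta,\alpha_l$ for their values at $k_1$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $\varpi=\exp(2\pi\mathrm i/3)$. For $0<\sigma\le\chi/2$, define $A_j:\mathbb C\to\mathbb C^3$ by
$$
A_j\xi=\frac{\xi}{\sqrt3}\Big(\chi\varpi^j,\ \frac\chi2\varpi^{-j},\ \sigma\Big),\qquad j=1,2,3. \tag{5.2}
$$
The singular values of $A$ are $\chi$, $\chi/2$ and $\sigma$. For $v=(1,1,1)/\sqrt3$ and $\mathbf e=(0,0,1)$, we have $Av=\sigma\mathbf e$ and $A^*\mathbf e=\sigma v$. For $j>i$,
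$$
U_{ij}=\tfrac13\big(\chi^2\varpi^{j-i}+\tfrac14\chi^2\varpi^{i-j}+\sigma^2\big).
$$
Consequently, with $u=v^*Uv$,
$$
\|U\|\le\chi^2,\qquad\operatorname{Im}u=\tfrac{\sqrt3}{24}\chi^2. \tag{5.3}
$$
The instability comes from this imaginary part, which does not vanish as $\sigma\to0$.

**Lemma 3.** *There are $c_0>0$ and $\chi_0\in(0,1]$, depending only on $d,\kappa,s_1$, with the following property. Let $I$ be a window, let $0<\chi\le\chi_0$, and put $\theta=\chi^2s^2$. Suppose that $\alpha_d\le(\chi\theta)^{2d}$. Then there is $\sigma\in[\chi^{6d-3}s^{4d-3},\chi/2]$ such that*
$$
\max_{k\in I}\big(\|z_{k+1}\|^2+\|\lambda_{k+1}\|^2\big)\ge c_0\exp\big(c_0L(\chi\theta)^{2d}/\chi\big).
$$
*Here the sequences solve (2.2) on $I$ for the operator (5.2), with $\Phi=0$, $b=0$, $z_{k_1}=w_{l,k_1}=0$ and $\lambda_{k_1}=\mathbf e$.*

**Proof.** In this proof the constants depend only on $d,\kappa,s_1$, and $\chi$ is sufficiently small. Note that $\sqrt\theta\le\chi s_1$.

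*Step 1: choice of the frequency.* Let $J\in\{0,\dots,d-1\}$ be the least index with $\alpha_{J+1}\le(\chi\theta)^{2J+2}$. Put
$$
\omega=(\chi\theta)^{2J+1},\qquad\sigma=\omega/s,\qquad\omega_k=s_k\sigma\in[\omega/2,\omega].
$$
Then $\sigma$ lies in the stated interval, and
$$
\omega\le\chi\theta\alpha_l\quad(0\le l\le J),\qquad\alpha_l\le\chi\theta\omega\quad(l>J). \tag{5.4}
$$

*Step 2: a priori estimates.* Fix $n\in I$ and write $[\![y_k]\!]=\big(\sum_{k=k_1}^n\|y_k\|^2\big)^{1/2}$. All sums over $k$ below have this range. Decompose orthogonally
$$
z=\zeta v+z^\perp,\qquad w_l=\hat w_lv+w_l^\perp,\qquad\lambda=\Lambda\mathbf e+\lambda^\perp,
$$
and set
$$
X^2=[\![\zeta_{k+1}]\!]^2+[\![\Lambda_{k+1}]\!]^2,\qquad W=1+\theta\omega X^2 .
$$

For the real inner product, the second line of (2.2) gives
$$
\sum_k\langle\Delta w_{l,k},z_{k+1}\rangle\ge\sum_k\frac{\|\Delta w_{l,k}\|^2}{\alpha_{l,k}},\qquad\sum_k\langle\Delta w_{l,k},\Delta z_k\rangle\ge[\![\Delta w_{l,k}]\!]^2. \tag{5.5}
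$$
Indeed, the differences between the two sides are at least $\frac12\sum_k\Delta\|w_{l,k}\|^2$ and $\frac12\sum_k\alpha_{l,k}\Delta\|z_k-w_{l,k}\|^2$, respectively. Both are nonnegative, because the initial values vanish and $\alpha_{l,k}$ is nonincreasing. The inequalities (5.5) also hold for each of the two orthogonal components.

Test the first line of (2.2) with $z^\perp_{k+1}$. Since $\|\Delta\lambda_k^\perp\|\ge\frac12\chi s_k\|z_{k+1}^\perp\|$, we get
$$
\tfrac12[\![\Delta z_k^\perp]\!]^2+\tfrac12[\![\Delta\lambda_k^\perp]\!]^2\le2\sqrt\theta\,[\![\Delta z_k]\!]\,[\![\Delta\lambda_k^\perp]\!].
$$
Hence $[\![\Delta z_k^\perp]\!]\le2\sqrt\theta\,[\![\Delta z_k]\!]$. Testing with $(\Delta\zeta_k)v$ gives $[\![\Delta\zeta_k]\!]\le\omega X+\theta[\![\Delta z_k]\!]$. Together these imply
$$
[\![\Delta z_k]\!]\le2\omega X,\qquad[\![\Delta z^\perp_k]\!]\le C\chi\omega X. \tag{5.6}
$$
Testing with $\zeta_{k+1}v$ and using (5.6) gives
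$$
|\zeta_k|^2+|\Lambda_k|^2\le4W\qquad(k_1\le k\le n+1). \tag{5.7}
$$
The Cauchy–Schwarz inequality in (5.5) gives $[\![\Delta\hat w_{l,k}]\!]\le\alpha_lX$ and $[\![\Delta\hat w_{l,k}]\!]\le[\![\Delta\zeta_k]\!]$. By (5.4) and (5.6), it follows that
$$
[\![\zeta_{k+1}-\hat w_{l,k+1}]\!]\le4\chi\theta X\quad(1\le l\le J),\qquad[\![\Delta\hat w_{l,k}]\!]\le\chi\theta\omega X\quad(l>J). \tag{5.8}
$$

*Step 3: diagonalization.* For $k\in I$, put $\mu_k=1+\kappa J-s_k^2u$, and let $\nu_k$ be its principal square root. Give $\mu_{k_1-1}$ and $\nu_{k_1-1}$ the same values as at $k_1$. Define
$$
P_k=\mu_{k-1}\zeta_k-\kappa\sum_{l=1}^J(\zeta_k-\hat w_{l,k}),\qquad Y_k^\pm=P_k\pm\mathrm i\nu_{k-1}\Lambda_k .
$$
The components of (2.2) along $v$ and $\mathbf e$ read
$$
\Delta P_k=-\omega_k\Lambda_{k+1}+s_k^2v^*U\Delta z_k^\perp-\kappa\sum_{l>J}\Delta\hat w_{l,k}+(\mu_k-\mu_{k-1})\zeta_k,\qquad\Delta\Lambda_k=\omega_k\zeta_{k+1}.
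$$
Therefore
$$
(1\mp\mathrm i\omega_k/\nu_k)\,Y^\pm_{k+1}=Y_k^\pm+F_k^\pm+H_k^\pm, \tag{5.9}
$$
where
$$
\begin{aligned}
F_k^\pm&=s_k^2v^*U\Delta z_k^\perp-\kappa\sum_{l>J}\Delta\hat w_{l,k}\pm\frac{\mathrm i\kappa\omega_k}{\nu_k}\sum_{l=1}^J(\zeta_{k+1}-\hat w_{l,k+1}),\\
H_k^\pm&=(\mu_k-\mu_{k-1})\zeta_k\pm\mathrm i(\nu_k-\nu_{k-1})\Lambda_k .
\end{aligned}
$$
By (5.6) and (5.8), $[\![F_k^\pm]\!]\le C\chi\theta\omega X$. By (5.7) and the monotonicity of $s_k$, $\sum_k|H_k^\pm|\le C\theta\sqrt W$.

Each $\hat w_{l,k}$ is a convex combination of $\zeta_{k_1},\dots,\zeta_k$, so (5.7) also gives $|Y_k^\pm|\le C\sqrt W$. Moreover, (5.8) implies
$$
cX^2\le[\![Y^+_{k+1}]\!]^2+[\![Y^-_{k+1}]\!]^2\le CX^2. \tag{5.10}
$$
Combining these estimates with (5.9), we obtain
$$
\sum_k\Big|\,|1\mp\mathrm i\omega_k/\nu_k|^2|Y^\pm_{k+1}|^2-|Y_k^\pm|^2\Big|\le\sum_k\big(|F_k^\pm|+|H_k^\pm|\big)\big(|Y_k^\pm|+2|Y_{k+1}^\pm|\big)\le C\chi W. \tag{5.11}
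$$

*Step 4: growth.* By (5.3), $\operatorname{Im}(1/\nu_k)\ge c\theta$. Since $\omega^2\le\chi\theta\omega$, we have
$$
|1-\mathrm i\omega_k/\nu_k|^2\ge1+c\theta\omega,\qquad|1+\mathrm i\omega_k/\nu_k|^2\le1-c\theta\omega .
$$
Initially $|Y^\pm_{k_1}|^2=|\mu_{k_1}|\ge\frac12$. Thus (5.11) gives
$$
\begin{aligned}
|Y^-_{n+1}|^2&\ge|\mu_{k_1}|+c\theta\omega[\![Y^-_{k+1}]\!]^2-C\chi W,\\
0&\ge-|\mu_{k_1}|+c\theta\omega[\![Y^+_{k+1}]\!]^2-C\chi W .
\end{aligned}
$$
Add half of the second inequality to the first and use (5.10). For small $\chi$ this yields $|Y^-_{n+1}|^2\ge cW$.

Put $S_n=1+\theta\omega\sum_{k=k_1}^n|Y^-_{k+1}|^2$, so that $S_n\le CW$. For every $n\in I$ we then have $|Y^-_{n+1}|^2\ge cS_n$, and hence $S_n\ge(1+c\theta\omega)S_{n-1}$. Consequently,
$$
|Y^-_{k_1+L}|^2\ge c(1+c\theta\omega)^L .
$$
The left side is at most $C$ times the maximum in the statement. Since $(\chi\theta)^{2d}/\chi\le\theta\omega\le1$, the lemma follows. ∎

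The unstable mode could be damped before the window begins. The next proof avoids this by using a nonsmooth objective that excites the mode exactly at iteration $k_1$.

**Lemma 4.** *Suppose that $R_k\le1$ for all $k\ge k_0$, where $k_0\ge2$. Then, for all large $N$, every window $I\subset[k_0,N-1]$ with $s\ge1/N$ satisfies*
$$
s^{4d}\le C\max\Big\{\alpha_d,\ \frac{\log N}L\Big\}. \tag{5.12}
$$

**Proof.** Fix $\chi\le\chi_0$ with $c_0/\chi\ge16d+25$. Suppose that (5.12) fails with $C=\chi^{-6d}$. Then both $\alpha_d$ and $(\log N)/L$ are at most $(\chi\theta)^{2d}$. Take $\sigma$ from Lemma 3. For large $N$ we have $\sigma\ge N^{-4d}$. Since $\beta\le\beta_1+Ns_1$, we also have $\alpha_d\ge cN^{-2}$.

*The problem.* Each of the three blocks is a pair $(\xi,y)\in\mathbb C\times\mathbb R$. The operator (5.2) acts on $\xi$ only. Let $b=0$ and
$$
f_j(\xi,y)=N^{-2}\max\{-y,\ N^{-4d-7}\operatorname{Re}\xi\}.
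$$
Put $\lambda^*=-\Lambda_0\mathbf e$ with $\Lambda_0=\sqrt3N^{-4d-9}/\sigma$. Then
$$
\mathcal L(x,\lambda^*)=N^{-2}\sum_j\max\{-y^j-N^{-4d-7}\operatorname{Re}\xi^j,\ 0\}\ge0,
$$
so $(0,\lambda^*)$ is a saddle point.

In each block, the $y$-components of $z$ and $w_l$ obey the scalar recursion
$$
\eta z^+=z+\kappa\sum_l\tau_lw_l+N^{-2}s_kt_k,\qquad w_l^+=w_l+\tau_l(z^+-w_l),\qquad y=w_d. \tag{5.13}
$$
Here $t_k\in[0,1]$. It equals $1$ if $y_{k+1}+N^{-4d-7}\operatorname{Re}\xi_{k+1}$ is negative, and $0$ if this number is positive. The $\xi$-component of the subgradient is $N^{-4d-9}(1-t_k)$.

*The initial point.* Let $\bar y_k$ be produced by (5.13) from zero initial values, with $t_k=1$ for $k<k_1$ and $t_k=0$ afterwards. Since $\tau_l\ge\tau_d$, induction shows that $z\ge w_d$, that $w_l\ge w_d$, and that
$$
z^+-w_d\ge\frac{z-w_d+N^{-2}s_kt_k}{1+\kappa d}.
$$
So $\bar y_k$ is nondecreasing. Apply the last inequality at $k_1-1$ and at $k_1$, and use $z^+-w_d^+=(1-\tau_d)(z^+-w_d)$ with $\tau_d\le\frac12$. For large $N$ this gives
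$$
\bar y_{k_1+1}-\bar y_{k_1}\ge c\,\alpha_dN^{-2}s\ge2N^{-6}.
$$
Also $\bar y_k\le s_1/N$ for $k\le N$, because the largest variable in (5.13) increases by at most $N^{-2}s_1$ per step.

Start Algorithm 1 from $\lambda_1=0$, with $\xi=0$ and $y=-\frac12(\bar y_{k_1}+\bar y_{k_1+1})$ in each block. Condition (5.1) holds for large $N$. The correspondingly shifted reference sequence is at most $-N^{-6}$ for $k\le k_1$, and at least $N^{-6}$ for $k>k_1$.

*The trajectory.* Up to index $k_1$, the shifted reference sequence, together with $\xi=0$ and $\lambda=0$, solves (2.2). By Proposition 1, it is the actual trajectory. For $k\ge k_0$, the hypothesis $R_k\le1$ gives
$$
\|\xi_k\|\le1/\sigma\le N^{4d}. \tag{5.14}
$$
In (5.13), $y_{k+1}$ is nondecreasing in $t_k$. By induction over $k\in I$, it is at least $N^{-6}$, and then (5.14) forces $t_k=0$.

Hence, on $I$, the $\xi$-components and $\lambda_k-\lambda^*$ are $\Lambda_0$ times the solution in Lemma 3. The sum of the squared norms of $\lambda_{k+1}-\lambda^*$ and the $\xi$-component of $z_{k+1}$ therefore reaches
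$$
c_0\Lambda_0^2N^{c_0/\chi}\ge c_0N^{8d+7}.
$$
On the other hand, $z_{k+1}=x_{k+1}+\Delta x_k/\alpha_{d,k}$. By (5.14), its $\xi$-component has norm at most $CN^{4d+2}$ on $I$. The multiplier update then gives $\|\lambda_{k+1}-\lambda^*\|\le CN^{4d+3}$. The same sum is thus at most $CN^{8d+6}$, which is a contradiction for large $N$. ∎

**Theorem 3.** *Fix $d\ge1$, $\kappa\ge0$ and any problem-independent sequences satisfying Assumption 1, and let $\epsilon_k=0$. Then*
$$
\limsup_{N\to\infty}\ N^{1-\frac1{4d}}(\log N)^{5/4}R_N>0. \tag{5.15}
$$
*Moreover, for every $m\ge3$ there are a single problem (1.1) in Hilbert spaces, with a saddle point and $\|A\|\le1$, and an initial point such that*
$$
\limsup_{k\to\infty}k^q\|Ax_k-b\|=+\infty\qquad\text{for every }q>1-\frac1{4d}.
$$

**Proof.** If $R_k>1$ infinitely often, then (5.15) is clear. Otherwise Lemma 4 applies.

Consider the indices $k\in[k_0,N-1]$ with $s_k\ge1/N$. On these indices, all parameter sequences are monotone and lie between $cN^{-2}$ and $CN$. The indices therefore split into $\mathcal O(\log N)$ windows. The remaining indices $k<N$ contribute $\mathcal O(1)$ to $\beta_N$ and $\mathcal O(\beta_N)$ to $\Sigma_N$.

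By (5.12) and $\alpha_d=s/\beta$, each window satisfies at least one of
$$
\text{(a)}\quad s^{4d-1}\beta\le C,\qquad\qquad\text{(b)}\quad Ls\le CN^p(\log N)^{1/4}.
$$
Across a window, $\beta_k$ increases by at most $\min\{Ls,4\beta\}$. In case (a), this is at most
$$
(Ls)^p(4\beta)^{1-p}=L^p\big(4s^{4d-1}\beta\big)^{1/(4d)}\le CN^p .
$$
Summing over the windows gives $\beta_N\le CN^p(\log N)^{5/4}$.

A window contributes at most $2Ls\beta$ to $\Sigma_N$. In case (a) we have $s\beta\le C\beta^{2-1/p}$, where $0<2-1/p<1$. So in both cases the contribution is at most $CN^{2p}(\log N)^{3/2}$. Hence
$$
\Sigma_N\le CN^{2p}(\log N)^{5/2},
$$
and Lemma 2 proves (5.15).

For the second claim, use (5.15) to choose indices $N_n$ with $\log N_n\ge2^n$, and problems satisfying (5.1) whose residual at $N_n$ is at least $cN_n^{-p}(\log N_n)^{-5/4}$. After translations, we may assume that $x^*=0$, $b=0$ and $f_i(0)=0$ in each problem. In the $n$th problem, replace $f_i$ by $4^{-n}f_i(2^n\,\cdot)$ and multiply the initial point by $2^{-n}$. This multiplies $\lambda^*$ and all iterates by $2^{-n}$.

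Now take the orthogonal sum of these problems, block by block. In every summand $f_i+\langle A_i^*\lambda^*,\cdot\rangle$ is nonnegative, and the scaled multipliers are square summable. The summed functions are therefore proper, convex and lower semicontinuous. The summed problem has a saddle point, and its initial point lies in $\operatorname{dom}\Phi$.

Algorithm 1 acts separately on the summands. Its residual at $N_n$ is thus at least $cN_n^{-p}(\log N_n)^{-9/4}$, which proves the claim for $m=3$. For $m>3$, add blocks with $f_i=0$ and $A_i=0$. ∎

## 6. Conclusion

For convex problems with a saddle point, the splitting algorithm of [1] extends directly to any number of blocks, with the nonergodic rate $\mathcal O(k^{-3/4})$. Raising the primal order to $d+1$ improves the exponent to $1-1/(4d)$, at the cost of $d-1$ additional stored vectors. For three or more blocks, this exponent is the best possible among problem-independent parameters that satisfy Assumption 1 and have no Tikhonov term. With a Tikhonov term, every smaller exponent is compatible with strong convergence to the minimal norm solution.

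The upper and lower bounds for $R_N$ differ by the factor $(\log N)^{5/4}$. Theorem 3 also leaves open whether nonmonotone parameters, adaptive parameters or a Tikhonov term can increase the exponent at a fixed order.

## References

[1] G.-H. Li, H.-Y. Zhao, X. Sun, Convergence analysis of accelerated algorithms via a mixed-order dynamical system for separable nonsmooth convex optimization, arXiv:2603.23046.

[2] X. He, R. Hu, Y.-P. Fang, "Second-order primal" + "first-order dual" dynamical systems with time scaling for linear equality constrained convex optimization problems, IEEE Trans. Automat. Control 67 (2022).

[3] X. Sun, L. Zheng, K. L. Teo, Tikhonov regularization of second-order plus first-order primal-dual dynamical systems for separable convex optimization, J. Optim. Theory Appl. (2025).

[4] H. Luo, Z. Zhang, A unified differential equation solver approach for separable convex optimization: splitting, acceleration and nonergodic rate, arXiv:2109.13467.

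[5] H. Li, Z. Lin, Accelerated alternating direction method of multipliers: an optimal O(1/K) nonergodic analysis, J. Sci. Comput. 79 (2019).

[6] H.-L. Li, Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420.

[7] C. Chen, B. He, Y. Ye, X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, Math. Program. 155 (2016).

[8] K. Xu, X. Wang, AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block, arXiv:2608.14396.

[9] D. Han, X. Yuan, A note on the alternating direction method of multipliers, J. Optim. Theory Appl. 155 (2012).

[10] M. Tao, X. Yuan, Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization, arXiv:1609.07221.

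[11] M. Hong, Z.-Q. Luo, On the linear convergence of the alternating direction method of multipliers, Math. Program. 162 (2017).

[12] B. He, M. Tao, X. Yuan, Convergence rate analysis for the alternating direction method of multipliers with a substitution procedure for separable convex programming, Math. Oper. Res. 42 (2017).

[13] W. Deng, M.-J. Lai, Z. Peng, W. Yin, Parallel multi-block ADMM with o(1/k) convergence, J. Sci. Comput. 71 (2017).

[14] Y. Xu, Hybrid Jacobian and Gauss–Seidel proximal block coordinate update methods for linearly constrained convex programming, SIAM J. Optim. 28 (2018).

[15] U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, preprint (2025).

[16] R. I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, preprint (2025).

[17] H.-P. Liu, D. L. Anderson, H. Kanamori, Velocity dispersion due to anelasticity; implications for seismology and mantle composition, Geophys. J. R. Astron. Soc. 47 (1976).
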